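# Sharp Regret Constants for Markdown Pricing Under Unknown Demand

Claude

*Autonomous unpublished manuscript*

We study a seller who may only lower the price over $T$ rounds and who knows only that the mean reward is a unimodal $L$-Lipschitz function of the price. Jia, Li and Ravi (2021) placed the minimax expected regret between $\Omega(L^{1/4}T^{3/4})$ and $O((L\log T)^{1/4}T^{3/4})$, obtaining the upper bound from a high-probability guarantee. We determine the best such guarantee, including its leading constant. The smallest regret that can be ensured with probability $1-\delta$ is
$$\Big(3^{-1/8}\sqrt{1+\sqrt2}+o(1)\Big)\,\big(L\log(1/\delta)\big)^{1/4}\,T^{3/4}$$
as $L$, $1/\delta$ and $T/(L\log(1/\delta))$ grow at arbitrary relative speeds. We also show that the minimax expected regret, divided by $L^{1/4}T^{3/4}$, lies asymptotically between $3^{1/8}\approx1.147$ and $\sqrt2\approx1.414$. Both results rest on a sharp inequality that tells the seller how to slow the markdowns as rewards improve.

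*Key words:* markdown pricing; monotone bandits; minimax regret; exact constants

## 1. Introduction

A seller who cannot raise the price must learn demand in a single downward pass. A slow pass wastes the season at prices that are too high. A fast pass overshoots the best price, and the overshoot cannot be undone.

Jia, Li and Ravi (2021) and, independently, Chen (2021) showed that this trade-off leads to regret $T^{3/4}$ up to logarithmic factors. Their policies lower the price at a constant speed until a decline in reward is confirmed. Their upper and lower bounds differ by a factor that grows with $T$, which leaves a natural question open: **how much revenue must a markdown policy lose, and at what pace should it lower the price in order to lose no more?**

### 1.1. Our Contributions

1. **The exact high-confidence regret.** We prove upper and lower bounds with the same leading constant, $3^{-1/8}\sqrt{1+\sqrt2}\approx1.354$ (Theorems 1 and 2). In particular, the factor $(\log T)^{1/4}$ of Jia, Li and Ravi is unavoidable at confidence $1-1/T$.

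2. **The expected regret to within 24%.** For expected regret the logarithm disappears, and our upper and lower constants differ by a factor below $1.24$.

3. **A pacing rule.** Each improvement in reward reveals that earlier rounds were costlier than they seemed, which leaves less room for overshooting. Lemma 1 solves the resulting variational problem in closed form. It supplies both the speed of our policy and the hardest instances.

Our constants are asymptotic in both $L$ and $T$. For each fixed $L\ge1$ we obtain the exact order (Corollary 1). We do not determine the exact constant for expected regret.

Section 2 gives the model, the policy and the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists open problems.

### 1.2. Previous Work

**Markdown pricing.** The closest works are Jia, Li and Ravi (2021), whose bounds are quoted above, and Chen (2021), who proved an upper bound $O(T^{3/4}\sqrt{\log T})$ and a lower bound $T^{3/4}/32$ for $L=1$. From both we take the idea of descending until rewards decline, and that of comparing instances which agree at high prices. We also use Chen's observation that the time at which a monotone policy passes a given price is a stopping time. Faster rates are known for parametric demand (Jia, Li and Ravi 2024) and for smooth strongly concave rewards (Salem, Gupta and Kamble 2021). Without the markdown constraint, the Lipschitz rate is $\tilde\Theta(T^{2/3})$ (Kleinberg 2005).

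**Testing and high-confidence bounds.** Lower bounds on quantiles of the loss are studied by Gerchinovitz and Lattimore (2016), Ma, Verchand and Samworth (2024), and Bongole et al. (2025). Our policy is built from tests of power one (Robbins and Siegmund 1974). Our high-confidence lower bound uses a change of measure in the style of Lai and Robbins (1985). Deriving sharp constants from a local $L^2$ extremal problem is familiar in nonparametric testing (Dümbgen and Spokoiny 2001).

## 2. Model

In rounds $t=1,\dots,T$, a possibly randomized policy selects prices $1\ge x_1\ge\dots\ge x_T\ge0$. In round $t$ it observes a reward $Y_t\in[0,1]$, drawn independently from a distribution that depends only on $x_t$ and has mean $R(x_t)$. Inventory is unlimited.

**Definition 1 (Regret).** Let $R^*=\max R$ and $\mathrm{Reg}=\sum_t(R^*-R(x_t))$. The minimax value of $\mathbb E[\mathrm{Reg}]$ is denoted $\mathrm{Reg}^*(L,T)$. The infimum of all $b$ for which some policy has $\mathbb P(\mathrm{Reg}>b)\le\delta$ on every instance is denoted $\mathrm{Reg}^*_\delta(L,T)$.

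### 2.1. Assumptions and Notation

The function $R:[0,1]\to[0,1]$ is $L$-Lipschitz and unimodal, with flat parts allowed. The policy knows $L$, $T$ and $\delta$. Our upper bounds cover all reward distributions on $[0,1]$, including price times a demand in $[0,1]$. Our lower bounds use Bernoulli rewards, as does that of Jia, Li and Ravi (2021).

We treat the two criteria together. In **case Q** (quantile) put $\ell=\log(1/\delta)$, and in **case E** (expectation) put $\ell=1$. Define $V(r)=r(1-r)$ and
$$h=(L\ell/T)^{1/4},\qquad\text{so that}\qquad Th=(L\ell)^{1/4}T^{3/4}=L\ell/h^3 .$$
Unless stated otherwise, limits are taken as $L\to\infty$, $h\to0$ and, in case Q, $\delta\to0$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

### 2.2. Our Policy

The policy has a regret budget $B$, in units of $Th$. At each reward level it computes what its past rounds will have cost if that level turns out to be the peak. The rest of the budget is its *slack* $S$. It then moves slowly enough to keep the overshoot in reward to about $Sh$, and it slows down further whenever it suspects a decline.

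**Parameters.** Fix $\varepsilon\in(0,1/4)$, and then $\xi>0$ sufficiently small in terms of $\varepsilon$. Replace each observation $Y$ by a Bernoulli variable with mean $\varepsilon+(1-2\varepsilon)Y$. This preserves the assumptions and multiplies the regret by $1-2\varepsilon$. For the upper bounds we may therefore assume Bernoulli rewards with means in $[\varepsilon,1-\varepsilon]$. Put
$$M=\lfloor\min\{L^{1/3},h^{-1/2}\}\rfloor,\qquad h_k=hM^{-k},\qquad M_k=(k+1)M .$$
Let $(a_+,\beta_+)=(1/7,1)$ and $(a_-,\beta_-)=(0.23,\pi)$, and set
$$K=\begin{cases}3(1+\sqrt2)^2&\text{in case Q},\\ \beta_+/a_++\beta_-/a_-&\text{in case E},\end{cases}\qquad B=(1+\varepsilon)\Big(\frac K{3\sqrt3}\Big)^{1/4}.$$
In case E, $K<20.66<12\sqrt3$.

**Gates.** A *gate* is a sequential test run at the current price. It has an order $k$, a baseline $m$ and a slack $S$. Its nominal duration is
$$n=\frac{KV(m)\,\xi\ell}{S^3h_k^2}.$$

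- In case Q, it opens at the first $t\ge(1+\varepsilon)n$ at which the average of its $t$ observations is within $6\xi h_k$ of $m$.
- In case E, let $\Theta_\pm=(1+\varepsilon)\beta_\pm V(m)\xi/(S^2h_k)$. The gate waits until the running sum of $a_+Sh_k-(Y-m)$ reaches $\Theta_+$. With fresh observations, it then waits until the running sum of $a_-Sh_k+(Y-m)$ reaches $\Theta_-$, and opens.

**Algorithm 1 (Epoch of order $k$).** A *step* lowers the price by $\xi h_k/L$. A *measurement* is an average of fresh observations at the current price.

1. Measure with $\lceil M_k\ell/h_k^2\rceil$ observations. Clip the result to $[\varepsilon,1-\varepsilon]$ to get the baseline $m$. Obtain $S$ from Algorithm 2.
2. *Prelude.* Repeat $M$ times: step, then measure with $\lceil M_k\ell/h_k^2\rceil$ observations. Return UP if the result exceeds $m+3\xi h_k$, and DOWN if it is below $m-3\xi h_k$.
3. For $j=1,2,\dots$:
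   - *Block $j$.* Repeat $jM_k$ times: run a gate until it opens, then step. Interrupt the block if it is unfinished after $\lceil(1+\varepsilon)^5njM_k\rceil$ rounds.
   - Measure with $\lceil\varepsilon njM_k\rceil$ observations. Return UP if the result exceeds $m+3\xi h_k$. Otherwise, return DOWN if the block was interrupted.

**Algorithm 2 (Paced Markdown).** Start at price $1$ with an epoch of order $0$. After UP, run an epoch of order $0$. After DOWN, run an epoch of the next higher order.

Epochs of positive order use $S=1$. Let $m_i$ be the baseline of the $i$-th epoch of order $0$, and let $u_i$ be the price reduction it has made. Its slack and weight are
$$S_i=B-\sum_{j<i}(m_i-m_j)_+\,\nu_j,\qquad \nu_i=\frac{KV(m_i)u_i}{S_i^3}.$$
If a step would make the price negative, stop running epochs and keep the current price.

### 2.3. Our Results

Write $C^*=3^{-1/8}\sqrt{1+\sqrt2}$.

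**Theorem 1 (Upper Bounds).** *In the limits of Section 2.1,*
$$\mathrm{Reg}^*_\delta(L,T)\le(C^*+o(1))\,(L\log(1/\delta))^{1/4}T^{3/4},\qquad \mathrm{Reg}^*(L,T)\le(\sqrt2+o(1))\,L^{1/4}T^{3/4}.$$

**Theorem 2 (Lower Bounds).** *In the same limits,*
$$\mathrm{Reg}^*_\delta(L,T)\ge(C^*-o(1))\,(L\log(1/\delta))^{1/4}T^{3/4},\qquad \mathrm{Reg}^*(L,T)\ge(3^{1/8}-o(1))\,L^{1/4}T^{3/4}.$$

**Corollary 1.** *For all $L\ge1$, the minimax regret in each case is $\Theta((L\ell)^{1/4}T^{3/4})$ with absolute constants, provided that $h$ (and $\delta$ in case Q) is below an absolute constant.*

**The Pacing Inequality.** Both theorems depend on the following lemma. For a finitely supported nonnegative measure $\nu$ on $(0,1)$, define
$$A_\nu(r)=\int(r-y)_+\,\nu(dy),\qquad J_B(\nu)=\int\frac{(B-A_\nu(r))_+^3}{V(r)}\,\nu(dr).$$

**Lemma 1 (Pacing Inequality).** *Let $B>0$.*

*(a) If $A_\nu(1)>B$, then $J_B(\nu)\ge3\sqrt3\,B^4$.*

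*(b) For every $\gamma>0$ there is a $\nu$ with $A_\nu(1)=B$ and $J_B(\nu)\le(3\sqrt3+\gamma)B^4$.*

*Proof.* Let $p=(1-1/\sqrt3)/2$, so that $V(p)=1/6$ and $V'(p)=1/\sqrt3$.

(a) Put $S(r)=B-A_\nu(r)$ and $N(r)=\nu((0,r])$, and let $\bar r<1$ be the zero of $S$. Define the continuous function $\chi$ by $\chi=3\sqrt3$ on $(0,p]$ and $\chi=(\sqrt3-2V')/(4V^2)$ on $[p,1)$. Consider $\Psi=\chi S^4-S^3N/V$ on $(0,\bar r]$. Between atoms $S'=-N$, so
$$\Psi'=S^2\Big[\chi'S^2-\Big(4\chi-\frac{V'}{V^2}\Big)SN+\frac{3N^2}V\Big].$$
For $r<p$ the bracket is nonnegative, since $V'/V^2\ge12\sqrt3=4\chi$. For $r>p$, the identity $4V=1-V'^2$ gives $\chi'=(1-\sqrt3V')^2/(4V^3)$, and the bracket equals
$$\frac1V\Big(\frac{(1-\sqrt3V')S}{2V}-\sqrt3N\Big)^2 .$$
Thus $\Psi$ decreases only by its jumps at atoms, whose sizes sum to $J_B(\nu)$. It starts at $3\sqrt3B^4$ and ends at $0$.

(b) By scaling, take $B=1$. Let $S=1$ on $[0,p]$ and $S(r)=(r/p)^p((1-r)/(1-p))^{1-p}$ on $[p,1]$. Then $S'(p)=0$, and $-S''=S/(6V^2)$ on $(p,1)$. Substitute $t=\frac{r(1-p)}{p(1-r)}$, for which $dr/V=dt/t$ and $S^4/V^2=36\,t^{-2/\sqrt3}$. This gives
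$$\int_p^1\frac{S^3}V(-S'')\,dr=6\int_1^\infty t^{-1-2/\sqrt3}\,dt=3\sqrt3 .$$

The linear interpolant of $S$ on a partition of $[p,1]$ has the form $1-A_\nu$, with $A_\nu(1)=1$. The mass of $\nu$ at a node is the integral of that node's hat function against $-S''$. Hence $J_1(\nu)$ is the displayed integral with $S^3/V$, extended by $0$ at $r=1$, replaced by its interpolant. These interpolants are bounded by a fixed multiple of $1-r$, because $3(1-p)>2$. Since $(1-r)S''$ is integrable, dominated convergence gives $J_1(\nu)\to3\sqrt3$ as the mesh tends to zero. ∎

## 3. Proof of Upper Bounds (Theorem 1)

All estimates are uniform over instances and hold sufficiently far along the limit. The positive constants $c,C$ may depend on $\varepsilon$ and $\xi$ and may change between occurrences. Constants inside $O(\xi)$ do not depend on $\xi$. Note that $M\to\infty$, $Mh\to0$ and $M^2/L\to0$.

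Give price $x$ the *position* $z=L(1-x)/h$ and the *depth* $q(z)=(R^*-R(x))/h$. Then $q$ is $1$-Lipschitz, and a step of order $0$ has length $\xi$. Fix a zero $z^*$ of $q$. Positions $z\le z^*$ are *before the peak*, and $q$ is nonincreasing there. The other positions are *past the peak*, and $q$ is nondecreasing there.

### 3.1. Slack, Gates and Epochs

Let $\nu$ be the measure that places weight $\nu_i$ at $m_i$.

**Lemma 2.** *At all times $A_\nu(1)\le B$, $\varepsilon B\le S_i\le B$ and $\sum_i\nu_i\le C$.*

*Proof.* Suppose the slacks defined so far are positive. Since $B-A_\nu(m_i)\le S_i$, we have $J_B(\nu)\le K\sum_iu_i\le K<3\sqrt3B^4$. Lemma 1(a) gives $A_\nu(1)\le B$. By convexity, $A_\nu(m)\le(1-\varepsilon)B$ for $m\le1-\varepsilon$, so the next slack is at least $\varepsilon B$. The last claim follows from $\sum_iu_i\le1$. ∎

Define $\Phi_\pm(t)=Kt_+^3/6$ in case Q and $\Phi_\pm(t)=\beta_\pm(t-a_\pm)_+^2$ in case E. If a gate is run at a price with mean $m+gh_k$, define its *hazard* to be
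$$H=\frac{\ell\xi}S\,\Phi_\pm'\Big(\frac{\tilde g}S\Big),\qquad \tilde g=\min\{|g|-6\xi,M\},$$
where the sign is that of $g$.

**Lemma 3.** *Let $\tau$ be the duration of an uninterrupted gate, and let $\lambda=\xi^2h_k^2$.*

*(a) If $|g|\le5\xi$, then $\mathbb Ee^{\lambda\tau}\le\exp((1+\varepsilon)^4\lambda n)$.*

*(b) For every $g$, $\mathbb P(\tau<\infty)\le e^{-H}$.*

*Proof.* In (b), assume $H>0$ and $g>0$; negative $g$ is symmetric.

*Case Q.* Let $n'=\lceil(1+\varepsilon)n\rceil$. For (a), Hoeffding's inequality gives $\mathbb P(\tau>t)\le2e^{-2\lambda t}$ for $t\ge n'$, so $\mathbb Ee^{\lambda\tau}\le3e^{\lambda n'}$. This suffices because $\lambda n\ge c\ell\to\infty$.

For (b), the maximal Chernoff inequality bounds the probability by $\exp(-n'\,\mathrm{kl}(m+6\xi h_k,m+gh_k))$. The divergence increases with $g$, and $Mh\to0$. It is therefore at least $(1-o(1))\tilde g^2h_k^2/(2V(m))$, which gives (b).

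*Case E.* For (a), the increments $X$ of either running sum have mean at least $\mu=a_\pm Sh_k/(1+\varepsilon)$. With $\kappa=(1+\varepsilon)\lambda/\mu$ and $\xi$ small, Hoeffding's lemma gives $\mathbb Ee^{-\kappa X}\le e^{-\kappa\mu+\kappa^2/8}\le e^{-\lambda}$. By optional stopping, the two waiting times satisfy $\mathbb Ee^{\lambda\tau_\pm}\le e^{\kappa(\Theta_\pm+2)}$. Multiply these bounds and use $\Theta_\pm\to\infty$.

For (b), let $\Delta=\tilde g-a_+S$ and $\kappa=2\Delta h_k/((1+\varepsilon)V(m))$. If the mean reward were $m+\tilde gh_k$, the increments of the first sum would satisfy
$$\log\mathbb Ee^{\kappa X}=-\kappa\Delta h_k+(1+o(1))\kappa^2V(m)/2\le0 .$$
A larger mean only decreases this quantity. So the sum ever reaches $\Theta_+$ with probability at most $e^{-\kappa\Theta_+}=e^{-H}$. ∎

We will *mark* certain gates, each before it is run. By Lemma 3(b), the product of $e^H\mathbf 1\{\text{the gate opens}\}$ over marked gates is a nonnegative supermartingale. Thus, conditionally on the history at any stopping time after which marking begins,
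$$\mathbb P(\text{marked gates of total hazard}\ge x\text{ open before any marked gate fails})\le e^{-x}.\tag{1}$$

Call an epoch *correct* if all its measurements are accurate to $\xi h_k$, and any interrupted block contains a gate that was run with $|g|>5\xi$. Its *variation* is the largest difference between the mean at a visited price and its initial mean, divided by $h_k$. For an unfinished epoch these notions refer to the part executed.

**Lemma 4.** *Conditionally on the past, an epoch of order $k$ has the following properties.*

*(a) It is incorrect with probability at most $e^{-cM_k\ell}$.*

*(b) If it is correct, it returns UP only when its final mean exceeds its initial mean by more than $\xi h_k$, and it returns DOWN only past the peak. Moreover, the mean stays within $6\xi h_k$ of its initial value over the price range covered by the prelude.*

*(c) At any moment when its price reduction is $u$, the number of rounds it has used is at most*
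$$(1+\varepsilon)^8\,Th\,M^{3k}KV(m)u/S^3+CM_k^2\ell/h_k^2 .$$

*(d) Its variation $W$ satisfies $\mathbb Ee^{2\ell W}\le e^{C\ell}$.*

*Proof.* (a) Each of the first $M+1$ measurements is inaccurate with probability at most $2e^{-2\xi^2M_k\ell}$. By Lemma 3(a) and Markov's inequality, block $j$ is wrongly interrupted with probability at most $e^{-\varepsilon\lambda njM_k}\le e^{-cjM_k\ell}$. The measurement after it is inaccurate with probability at most $2e^{-cjM_k\ell}$. Sum these bounds.

(b) The claims about UP and the prelude follow from the accuracy of the measurements and the step length. Before the peak, $g$ is nondecreasing and at least $-\xi$, so the prelude cannot return DOWN. An interruption there forces $g>5\xi$ at the current price, and the verdict is then UP.

(c) Suppose $N$ steps have been made and block $j$ is the latest to have begun. The blocks and their measurements have used at most $(1+\varepsilon)^7n(N+jM_k)$ rounds. Since $N\ge M_kj(j-1)/2$, we have $jM_k\le\varepsilon N+CM_k$. Substitute $N=uL/(\xi h_k)$ and add the first $M+1$ measurements.

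(d) Let $t$ exceed a large constant. Outside an event of probability $2(M+1)e^{-2M\ell(t/3-3\xi)^2}$, the baseline error is at most $th_k/3$ and the prelude makes no step from a price with $|g|>t/3$. In that case, $W>t$ requires at least $t/(4\xi)$ gates with $|g|>t/3$ to open. Each has hazard at least $16\ell\xi$. By (1), $\mathbb P(W>t)\le e^{-3\ell t}$, and (d) follows by integration. ∎

### 3.2. The Regret Before the Peak

A *cycle* consists of an epoch of order $0$ and the epochs of positive order that directly follow it. If their variations are $W^{(0)},W^{(1)},\dots$, put
$$W'=\sum_{k\ge1}M^{-k}W^{(k)},\qquad W=W^{(0)}+W'.$$
Every depth visited in the cycle is within $W$ of its starting depth. The cycle is *good* if all its epochs are correct, $W\le M$ and $W'\le\xi$. Otherwise it is *bad*.

Lemma 4(d) and conditional Jensen give $\mathbb Ee^{2\ell W}\le e^{C\ell}$ and $\mathbb Ee^{2\ell MW'}\le e^{C\ell}$. Together with Lemma 4(a), this shows that a cycle is bad with conditional probability at most $e^{-cM\ell}$.

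By Lemma 4(b), a good cycle uses only order $0$ before the peak. If a good cycle is followed by another cycle, it consists of a single epoch and reduces the depth by more than $\xi$. In particular, a good cycle that starts past the peak is the last one.

We need the following objects.

- $z_0$ is the least position of depth at most $M$, and $\sigma$ is the first moment at which the policy is at or beyond $z_0$.
- $G$ is the event that the cycle in progress at $\sigma$ and all later cycles are good.
- $S^*$ is the slack of the first epoch of that cycle, and $s=S^*+\xi$. If $\sigma$ never occurs, $G$ holds by convention and $S^*=0$.
- $N_{\rm bad}$ is the number of rounds that bad cycles spend before the peak.
- $D$, the *overshoot*, is the final depth if the final position is past the peak, and $0$ otherwise.

**Lemma 5.** *We have $\mathbb P(G^c)\le e^{-cM\ell}$ and $\mathbb EN_{\rm bad}\le e^{-cM\ell}Th$. In case E, $\mathbb ED^2\le C$.*

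*Proof.* Let cycle $i\ge1$ start at $z_i$. Among the cycles that start before the peak with depth in a given unit interval, at most $1/\xi+1$ are good. Each is good with conditional probability at least $1/2$, so their expected number is at most $C$. Consequently,
$$\mathbb E\sum_{i:\,z_i\le z}e^{q(z)-q(z_i)}\le C\qquad\text{for every }z\le z^*.\tag{2}$$

For $z_i\le z^*$, let $k_i$ be the largest order that cycle $i$ uses before the peak. The event $k_i\ge k\ge1$ requires its epoch of order $k-1$ to be incorrect, so it has probability at most $e^{-ckM\ell}$. By Cauchy–Schwarz,
$$\mathbb E\big[M^{3k_i}e^{W_i}\mathbf 1\{i\text{ is bad}\}\mid\text{past}\big]\le e^{-cM\ell}.\tag{3}$$

*The event $G$.* The cycle in progress at $\sigma$ has $W_i\ge q(z_i)-q(z_0)-\xi$. By (2) and (3), it is bad with probability at most $Ce^{-cM\ell}$. At most $CM$ cycles start in $[z_0,z^*]$ in expectation. The first cycle that starts past the peak is the last unless it is bad. A union bound gives the first claim.

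*The bad rounds.* The distance that cycle $i$ covers before the peak is at most $e^{W_i}\int_{z_i}^{z^*}e^{q(z)-q(z_i)}dz$. By Lemma 4(c), the number of rounds it spends there is at most
$$C\frac\ell{h^2}M^{3k_i+2}e^{W_i}\Big(1+\int_{z_i}^{z^*}e^{q(z)-q(z_i)}\,dz\Big).$$
At most $C/h$ cycles start before the peak in expectation, and $z^*\le L/h$. So (2) and (3) give $\mathbb EN_{\rm bad}\le CM^2e^{-cM\ell}L\ell/h^3$, which is the second claim.

*The second moment.* The cycle $i^*$ that steps past the peak has $q(z_{i^*})\le W_{i^*}+\xi$. By (2),
$$\mathbb EW_{i^*}^2\le\mathbb E\sum_{i:\,z_i\le z^*}W_i^2e^{W_i+\xi-q(z_i)}\le C .$$
Also $D\le2W_{i^*}+\xi+\sum_{i>i^*}W_i$, and cycle $i^*+j$ exists with probability at most $2^{1-j}$. Minkowski's inequality completes the proof. ∎

**Lemma 6.** *We always have $\mathrm{Reg}\le(C+D)Th+N_{\rm bad}$. On $G$,*
$$\mathrm{Reg}\le\big[(1+\varepsilon)^8(B-S^*)+D+2\xi\big]Th+N_{\rm bad},$$
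*and every epoch of order $0$ running at or after $\sigma$ has slack at most $s$.*

*Proof.* A round past the peak, or after the policy has stopped near price $0$, loses at most $(D+\xi)h$. A round before the peak in a good cycle $i$ loses at most $(R^*-m_i)_++\xi h$. At most $C/h$ good cycles start before the peak, so their additive terms in Lemma 4(c) total at most $CM^2\ell/h^3=o(Th)$. Therefore
$$\mathrm{Reg}\le\big[(1+\varepsilon)^8A_\nu(R^*)+D+\xi+o(1)\big]Th+N_{\rm bad},$$
and $A_\nu(R^*)\le B$ by Lemma 2.

Suppose that $\sigma$ occurs and $G$ holds. The cycle in progress at $\sigma$ starts at depth at most $2M$, and later cycles start at smaller depths. All their baselines $m_i$ are thus within $(2M+1)h=o(1)$ of $R^*$. Since $\sum_i\nu_i\le C$, it follows that $A_\nu(R^*)\le B-S^*+o(1)$ and that their slacks are at most $S^*+o(1)$. ∎

The remaining ingredient is that the overshoot fits within the slack.

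**Lemma 7 (Overshoot).** *Conditionally on the history at $\sigma$, and uniformly in that history,*
$$\mathbb P(G,\ D>s+22\xi)=o(\delta)\ \text{ in case Q},\qquad \mathbb E[D\mathbf 1_G]\le s+O(\xi)+o(1)\ \text{ in case E}.$$

*Proof of Theorem 1.* If $\sigma$ never occurs, then $D=0$. In case Q, Lemma 5 shows that $G^c$ and $\{N_{\rm bad}>\xi Th\}$ have probability $o(\delta)$. By Lemmas 6 and 7,
$$\mathrm{Reg}\le\big((1+\varepsilon)^8B+O(\xi)\big)Th$$
with probability $1-o(\delta)$. In case E, Lemma 5 and Cauchy–Schwarz show that $G^c$ and $N_{\rm bad}$ contribute $o(Th)$, so the same bound holds in expectation. Let $\xi\to0$ and then $\varepsilon\to0$. The resulting constant $(K/(3\sqrt3))^{1/4}$ equals $C^*$ in case Q and is below $\sqrt2$ in case E. ∎

### 3.3. Proof of Lemma 7

In this subsection, "epoch" means an epoch of order $0$ running at or after $\sigma$. On $G$ these epochs follow one another directly, the first starts at or before $z_0$, and their starting depths decrease. After the last one ends, the depth changes by at most $\xi$.

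Let $b$ be the starting depth of the last epoch, and put
$$U=\min\{D,b\},\qquad Z=D-U .$$
Here $U$ is the part of the peak that went unnoticed, and $Z$ is the further fall in reward. On $G\cap\{D>0\}$ the last epoch ends past the peak, and
$$\text{no epoch starts at depth less than }U\text{ or ends at depth less than }U-\xi .\tag{4}$$

**Collecting hazard.** Put $\psi_\pm(t)=\Phi_\pm((t-8\xi)/s)$. Work on $G$, and consider an epoch with starting depth $b'$ and a position $z$ covered by one of its steps. If the step belongs to the prelude, then $|b'-q(z)|\le6\xi$. Otherwise its gate has $|g-(b'-q(z))|\le2\xi$, $|g|\le M+\xi$ and slack at most $s$. In both cases the step carries hazard at least
$$\ell\int\psi'_\pm(|b'-q(z)|)\,dz,$$
where the integral is over the step and the sign is that of $b'-q(z)$. Since $q$ is $1$-Lipschitz, crossing an interval on which $\pm(b'-q)$ moves between $t_1\ge0$ and $t_2>t_1$ collects hazard at least $\ell(\psi_\pm(t_2)-\psi_\pm(t_1))$. These amounts add over disjoint intervals.

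**A joint tail bound.** We claim that for all $u\le M$ and all real $t$,
$$\mathbb P(G,\ U>u,\ Z>t)\le\exp\big(-2\ell\psi_+(u-2\xi)-\ell\psi_-(t-\xi)\big).\tag{5}$$
We mark two families of gates, omitting a family if its term in the exponent is zero.

The first family consists of the gates that epochs run at depth at most $u-\xi$. On the event in (5) they all open, by (4). A single epoch, of starting depth $b'>u$, crosses $\{q\le u-2\xi\}$. On each side of the peak it collects at least $\ell[\psi_+(b')-\psi_+(b'-u+2\xi)]$, which by convexity is at least $\ell\psi_+(u-2\xi)$.

For the second family, wait for the first moment past the peak at which the depth exceeds the starting depth of the current epoch, and mark that epoch's remaining gates. On $G$ this epoch cannot return UP, so it is the last. If $Z>t$, it crosses the depths from $b+8\xi$ to $b+t-\xi$ and collects at least $\ell\psi_-(t-\xi)$. Now (1) gives (5).

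**Case Q.** By Hölder's inequality, for $u,t\ge0$,
$$\tfrac K6(2u^3+t^3)\ge(u+t)^3,\quad\text{with equality when }t=\sqrt2\,u .\tag{6}$$
If $D>s+22\xi$, then $U>u$ and $Z>s+20\xi-u$ for some multiple $u$ of $\xi$ in $[-\xi,s+22\xi]$. By (5), (6) and a union bound,
$$\mathbb P(G,\ D>s+22\xi)\le C\exp\big(-\ell(1+\xi/s)^3\big)=o(\delta).$$

**Case E.** On $G$ we have $D\le3M$, so events of probability $e^{-cM}$ may be ignored. We will use
$$\int_0^\infty e^{-\psi_-(t-\xi)}\,dt=0.73s+9\xi,\qquad a_++0.73<0.874 .\tag{7}$$

Call $z\in[z_0,L/h-M\xi]$ *flat* if $|q-q(z)|\le6\xi$ on $[z,z+M\xi]$. The flat positions form a closed set. By Lemma 4(b), a correct epoch that starts at a non-flat position $z\ge z_0$ ends within its prelude, and so stays within $6\xi$ of its starting depth.

Let $w$ be the minimum of $M$ and the depths of all flat positions. On $G$, outside an event of probability $e^{-cM}$,
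$$U\le w+sa_++15\xi .\tag{8}$$
For $w=M$ this follows from (5). Otherwise take a flat $z$ of depth $w$. If (8) fails, then by (4) a single epoch crosses $[z,z+M\xi]$. After passing $z$ it collects hazard at least $(M-1)\xi\,\psi_+'(sa_++9\xi)\ge cM$, and (1) applies.

If $w\le10\xi$, then (5), (7) and (8) give $\mathbb E[D\mathbf 1_G]\le s(a_++0.73)+O(\xi)+o(1)$, which suffices.

Suppose $w>10\xi$. Condition on the history at the first moment when the depth is less than $w$. This moment is before the peak, and if it never occurs then $D=0$. Let $\mathcal E$ be the epoch then in progress and $b_0$ its starting depth. Put
$$y=\min\{w,\ b_0-sa_+\}-10\xi .$$
The current depth exceeds $y$. By (8) and $U\le b_0$, we have $U\le y+sa_++25\xi$. If $y\le0$, we conclude as above, using the second family of marked gates. So assume $y>0$.

Let $X$ be the depth at which $\mathcal E$ ends if it ends past the peak, and $0$ otherwise. At a depth $q\le y$, this epoch collects hazard at rate at least $\psi_+'(b_0-q)\ge2(y-q)/s^2$. It does so on both sides of the peak, so (1) gives
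$$\mathbb P(G,\ X\ge t)\le P(t):=\exp\Big(-\frac{2y^2-(y-t)^2}{s^2}\Big),\qquad0<t\le y .$$
Marking the second family as well gives $\mathbb P(G,\ X\ge y,\ Z>t)\le P(y)e^{-\psi_-(t-\xi)}$. The two sets of marked gates are disjoint because $y+\xi<b_0$.

We next check that $D\le X+13\xi$ on $G\cap\{X<y\}$. Every epoch after $\mathcal E$ starts at depth less than $w$, hence at a non-flat position, and stays within $6\xi$ of its starting depth. If $\mathcal E$ ends past the peak, this gives $D\le X+7\xi$. If $\mathcal E$ ends before the peak and $D>0$, the epoch that crosses the peak starts at depth at most $6\xi$. Then $b\le6\xi$ and $D\le13\xi$.

On $G\cap\{X\ge y\}$ we use $D\le y+sa_++25\xi+Z$. Combining the two events with (7), and writing $v=y/s$, we bound $\mathbb E[D\mathbf 1_G]$, up to $O(\xi)+o(1)$, by
$$\int_0^yP(t)\,dt+0.874\,sP(y)=s\,e^{-2v^2}\Big(\int_0^ve^{t^2}dt+0.874\Big).$$
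It remains to show that $e^{2v^2}-\int_0^ve^{t^2}dt\ge0.874$. The left side is increasing for $v\ge1/4$. For $v\le1/4$, the bound $e^{t^2}\le1+3t^2/2$ shows that it is at least
$$(1-v+2v^2)+(2v^4-v^3/2)\ge\tfrac78-\tfrac{27}{32768}>0.874 .\qquad∎$$

## 4. Proof of Lower Bounds (Theorem 2)

In this section $K=3(1+\sqrt2)^2$ in case Q, as before, and $K=9$ in case E. Fix a measure $\nu$ with masses $\nu_j>0$ at $0<r_1<\dots<r_J<1$. Put
$$B=A_\nu(1),\qquad S_j=B-A_\nu(r_j)>0,\qquad u_j=\frac{S_j^3\nu_j}{KV(r_j)} .$$

**Lemma 8 (Key Lemma).** *Suppose $L\ge1$ and $\sum_ju_j+(1-r_1)/L\le1$. As $h\to0$ (and $\delta\to0$ in case Q), the minimax regret is at least $(B-o(1))Th$. Here $L$ need not grow.*

For any $B<(K/(3\sqrt3))^{1/4}$, Lemma 1(b) provides a $\nu$ with $\sum_ju_j=J_B(\nu)/K<1$. Lemma 8 then applies for all large $L$. The constant $(K/(3\sqrt3))^{1/4}$ equals $C^*$ in case Q and $3^{1/8}$ in case E, which proves Theorem 2.

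For the lower bound in Corollary 1, take a single mass $K^{1/4}$ at $r_1=1/2$. Then $u_1=1/2$ and $B=K^{1/4}/2$, so Lemma 8 applies for all $L\ge1$. The upper bound follows from Theorem 1, because the minimax regret is nondecreasing in $L$.

### 4.1. Proof of Lemma 8

We use a staircase that forces the policy to hurry across some plateau, and then hide a small peak on that plateau. All rewards are Bernoulli.

**The staircase.** As the price falls from $1$, the function $R_0$ equals $r_1$ on an interval of length $u_1$. It climbs at slope $L$ to $r_2$, stays there for length $u_2$, and continues in this way. After the last plateau it climbs to $1$ and stays there. By assumption it fits in $[0,1]$. If $N_j$ is the number of rounds spent on plateau $j$, then under $R_0$,
$$\mathrm{Reg}\ge\sum_j(1-r_j)N_j,\qquad\text{while}\qquad B=\sum_j(1-r_j)\nu_j .\tag{9}$$

**The alternatives.** Fix a plateau $j$ and constants $0<b<d$. Let
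$$g(z)=\max\{\min\{z,\,2b-z\},\ b-d\},$$
which rises by $b$ and then falls by $d$. Consider prices $y$ for which $[y-(b+d)h/L,\ y]$ lies in plateau $j$. They form an interval of length $u_j-o(1)$, and $\operatorname{avg}_y$ denotes the uniform average over it. Define $R_y=R_0$ on $[y,1]$ and
$$R_y(y-zh/L)=r_j+hg(z)\quad\text{for }z\ge0 .$$
For small $h$ this is a unimodal $L$-Lipschitz function with values in $[0,1]$. Write $\mathbb P_0$ and $\mathbb P_y$ for the corresponding laws.

For $0\le w\le d$, let $\tau_{y,w}$ be the number of rounds at prices above $y-(b+w)h/L$. Once the policy's random seed is included in the history, this is a stopping time. Under $R_0$ it satisfies $(1-r_j)\tau_{y,w}\le\mathrm{Reg}$. Under $R_y$,
$$\mathrm{Reg}\ge\sum_{i<j}(r_j-r_i)N_i+h\int_0^d(T-\tau_{y,w})\,dw .\tag{10}$$

Let $I_{y,w}=\sum_{t\le\tau_{y,w}}\mathrm{kl}(R_0(x_t),R_y(x_t))$. Only rounds on plateau $j$ contribute to this sum. We have
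$$\mathrm{kl}(r_j,r_j+hg)=(1+o(1))\frac{h^2g^2}{2V(r_j)},\qquad\int_0^{b+w}g^2=\frac{2b^3+(w-b)^3}3 .$$
Integrating each round's contribution over $y$ gives, for every price sequence,
$$\operatorname{avg}_yI_{y,w}\le(1+o(1))\,\frac{N_j}{\nu_jTh}\cdot\frac{K\ell}{S_j^3}\cdot\frac{2b^3+(w-b)^3}6 .\tag{11}$$

Suppose, for a contradiction, that along a subsequence some policies achieve the regret bound $B'Th$ with $B'<B$. By passing to a further subsequence, we may take the index $j$ chosen below to be constant.

**Case Q.** With $\mathbb P_0$-probability at least $1/2$, the regret is at most $B'Th$. By (9), there is then a first $j$ with $N_j<\nu_jTh$. Fix a $j$ for which this event has probability at least $1/(2J)$.

Choose $\gamma\in(0,1)$ so that $d=(1-\gamma)S_j$ satisfies $A_\nu(r_j)+d>B'$, and put $b=d/(1+\sqrt2)$. On the chosen event, (11) and the equality case of (6) give $\operatorname{avg}_yI_{y,d}\le(1-\gamma)^2\ell$. By Markov's inequality, at least a fraction $\gamma$ of the prices $y$ then have $I_{y,d}\le(1-\gamma)\ell$. Hence there is a fixed $y$ for which the event
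$$F=\Big\{N_i\ge\nu_iTh\text{ for all }i<j,\quad\tau_{y,d}\le\frac{B'Th}{1-r_j},\quad I_{y,d}\le(1-\gamma)\ell\Big\}$$
has $\mathbb P_0(F)\ge\gamma/(2J)$. This event is determined at time $\tau_{y,d}$.

Let $\Lambda$ be the log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_y$ at that time. Under $\mathbb P_0$, the difference $\Lambda-I_{y,d}$ is a sum of martingale differences. Their conditional variances are at most a constant times the corresponding terms of $I_{y,d}$, and those terms are predictable. Stop the sum just before the accumulated information would exceed $\ell$. Chebyshev's inequality then gives $\mathbb P_0(F,\ \Lambda>(1-\gamma/2)\ell)=O(1/\ell)$. Therefore
$$\mathbb P_y(F)\ge\Big(\frac\gamma{2J}-o(1)\Big)\delta^{1-\gamma/2}>\delta .$$
On $F$, however, (10) shows that the regret under $R_y$ is at least $(A_\nu(r_j)+d-o(1))Th>B'Th$. This is a contradiction.

**Case E.** By (9), there is a first $j$ with $\mathbb E_0N_j<\nu_jTh$. Put $b=\frac23\,9^{-1/3}S_j$, and let $d$ be a large constant.

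By Markov's inequality, the event $F_{y,w}=\{\tau_{y,w}\le T\sqrt h\}$ has $\mathbb P_0$-probability $1-o(1)$, uniformly in $y$ and $w$. The chain rule and data processing at time $\tau_{y,w}$ give $\mathbb E_0I_{y,w}\ge\mathrm{kl}(\mathbb P_0(F_{y,w}),\mathbb P_y(F_{y,w}))$. It follows that
$$\mathbb P_y(F_{y,w})\ge\exp\big(-(1+o(1))\,\mathbb E_0I_{y,w}-o(1)\big).$$

For $i<j$ we have $\mathbb E_yN_i=\mathbb E_0N_i\ge\nu_iTh$, since the two instances agree above $y$. Average (10) over $y$, and apply Jensen's inequality and (11):
$$\frac{\operatorname{avg}_y\mathbb E_y[\mathrm{Reg}]}{Th}\ge A_\nu(r_j)+\int_0^d\exp\Big(-\frac{9\,(2b^3+(w-b)^3)}{6S_j^3}\Big)dw-o(1).$$
As $d\to\infty$, the integral tends to $9^{-1/3}S_j$ times
$$e^{-8/81}\int_{-2/3}^\infty e^{-t^3/6}\,dt\ \ge\ e^{-8/81}\Big(\frac23+\frac2{243}+6^{1/3}\,\Gamma(4/3)\Big)>2.081>9^{1/3}.$$
The first inequality uses $e^x\ge1+x$ on the range $t<0$. So for large $d$ the integral exceeds $S_j$, and some $R_y$ has expected regret at least $(B-o(1))Th$. This contradicts $B'<B$. ∎

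## 5. Conclusion

We have determined the high-confidence minimax regret of markdown pricing, including its leading constant, and located the minimax expected regret within a factor of $1.24$. Three questions remain.

1. Does $\mathrm{Reg}^*(L,T)/(L^{1/4}T^{3/4})$ converge, and to which point of $[3^{1/8},\sqrt2]$? Lemma 1 is sharp, so the gap between our bounds comes entirely from the analysis near the peak.
2. What are the constants for fixed $L$? In that regime the rising parts of the reward function occupy a non-negligible share of the price range.
3. How far do the constants fall when the reward must equal the price times a demand with nonincreasing mean? Our upper bounds apply to that subclass, but our lower bounds do not.
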